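\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\RH}{\mathbb{R}H_\infty}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Exact Tracking Limitation under Two-Channel Power Constraints with Jointly Designed LTI Encoder, Controller and Decoder}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the tracking limitation of a networked control system whose up-link and down-link both have limited bandwidth, limited input power and additive colored Gaussian noise. A sensor encoder, a two-parameter controller and an actuator decoder, all linear time-invariant (LTI), are optimized together. The plant is single-input single-output and strictly proper, the channel noises are the only disturbances, and the plant and the bandwidth filters have no imaginary-axis poles or zeros. Unstable poles and nonminimum phase zeros may have any multiplicity. The optimal weighted performance is shown to equal the value of an explicit convex problem. The same problem gives the least tracking error under two separate power constraints, with no duality gap. The plant enters only through its unstable poles and nonminimum phase zeros, and the cost can be smaller by an arbitrary factor than without the encoder and decoder. A necessary and sufficient condition on the two channel powers is also obtained. The convex problem is solved up to two scalar parameters for white, equally weighted channels, a first-order reference, one unstable pole and at most one larger nonminimum phase zero. Two examples illustrate the results.
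\end{abstract}

\section{Introduction}

In a networked control system (NCS), the noise and the limited power of the communication links restrict what feedback can achieve. For one link, the least signal-to-noise ratio (SNR) that permits LTI stabilization was found in \cite{BMF}, and colored noise was treated in \cite{RBM}. Optimal tracking over a power-constrained feedback link was studied in \cite{LCTS}.

A remote controller needs two links, an up-link from the sensor and a down-link to the actuator. Chen, Hu, Guan, Chi and He \cite{Chen} studied this configuration with bandwidth limits and additive colored Gaussian noise (ACGN) on both links. Their main theorem concerns the minimum, over two-parameter controllers, of a weighted sum of the tracking error and the two channel powers. In their model the sensor transmits the raw plant output and the actuator applies the raw channel output. The minimum is therefore a limitation of that particular transmission scheme. Moreover, the power limits enter only as additive constants, and their second theorem evaluates the powers used by one controller. The least error under given power limits is not determined.

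If the sensor and the actuator may filter their signals, three separated blocks must be designed, and the closed loop is no longer affine in a Youla parameter. For \emph{one} channel in discrete time, Johannesson, Rantzer and Bernhardsson \cite{JRB} overcame the corresponding difficulty; see also \cite{JRBG,SDOE}. They fix the closed loop, split the compensator by the Cauchy--Schwarz inequality and spectral factorization, and arrive at a convex problem containing an $L_1$ norm. That idea is our starting point. For links in series, stabilizability under general coding is studied in \cite{YB}. Necessary conditions and different sufficient conditions for Gaussian cascades are given in \cite{ZOYS}, and a scalar two-link loop is analyzed through a rate-distortion model in \cite{GOL}. To our knowledge, the jointly optimal LTI performance with two power-constrained links in the loop has not been determined.

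This paper determines it for the single-input single-output loop of \cite{Chen}, under Assumptions \ref{as1} and \ref{as2} below. The contributions are as follows. First, the optimum over all encoders, controllers and decoders is expressed as a convex problem. The key fact is that a single linear matrix inequality (LMI) describes the spectra of the error and of both channel inputs. Second, the least tracking error under two hard power constraints is obtained. Third, the feasible pairs of powers are characterized exactly, and for white channels the extra down-link power caused by a slightly noisy up-link is found to leading order. Finally, a sharp Bode-type integral inequality for the sum of the magnitudes of the two sensitivity functions is proved. It solves the convex problem when the channels are white and equally weighted, the reference is of first order, and the loop has one unstable pole and at most one larger nonminimum phase (NMP) zero. All optimality statements refer to LTI designs.

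Section \ref{se2} formulates the problem. Section \ref{se3} contains the theorems and their proofs. Section \ref{se4} gives examples, and Section \ref{se5} concludes.

The following notation is used. $H_\infty$ is the space of bounded holomorphic functions on the open right half-plane $\mathbb{C}_+$ that are real on the real axis, and $\RH$ is its rational subspace. A \emph{unit} is an invertible element of $\RH$. The conjugate transpose of $a$ is $a^H$. Integrals without limits are over $\omega\in\mathbb{R}$, with transfer functions evaluated at $j\omega$. We write
\[
\|f\|_2^2=\frac1{2\pi}\int|f|^2,\qquad \|f\|_1=\frac1{2\pi}\int|f|,\qquad
\cP_x(\omega)=\frac{x}{\pi(x^2+\omega^2)}\quad(x>0).
\]
Standard facts on Hardy spaces can be found in \cite{Garnett}.

\section{Problem Formulation}\label{se2}

Consider the continuous-time NCS
\begin{equation}\label{loop}
y=PD(F_1u+H_1n_1),\qquad v=Gy,\qquad u=K_1r+K_2(F_2v+H_2n_2).
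\end{equation}
Here $P$ is the plant, $[K_1~K_2]$ is the controller, $G$ is the encoder at the sensor, and $D$ is the decoder at the actuator. The down-link input is $u$ and the up-link input is $v$. The filters $F_i\in\RH$ model the bandwidth limits, and $H_i\in\RH$ color the white Gaussian noises $n_i$, whose spectral densities are $\sigma_i^2$. The model of \cite{Chen} is the case $D=G=1$.

The reference is $r=C+Wn_0$. The random constant $C$ has $E\{C^2\}=\sigma_r^2$, the noise $n_0$ is white with unit density, and $W\in\RH$ is strictly proper. Taking $W=0$ gives the constant reference specified in \cite{Chen}.

\begin{assumption}\label{as1}
$C,n_0,n_1,n_2$ have zero mean and are mutually uncorrelated.
\end{assumption}

\begin{assumption}\label{as2}
$P$ is scalar, real rational and strictly proper. None of $P,F_1,F_2$ has a pole or zero on the imaginary axis, and no unstable pole of $P$ is a zero of $F_1F_2$.
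\end{assumption}

With $e=r-y$, the stationary powers are
\[
V_1=E\{e^2\},\qquad V_2=E\{u^2\},\qquad V_3=E\{v^2\}.
\]
A \emph{design} consists of proper real rational $D\ne0$, $G\ne0$ and $[K_1~K_2]$ for which the loop is internally stable and these powers are finite. The blocks may be unstable or NMP, and their orders are not restricted. The channel power constraints are
\begin{equation}\label{power}
V_2<\Gamma_u,\qquad V_3<\Gamma_v.
\end{equation}
For positive weights, the optimal value of the performance index of \cite{Chen} is
\[
J^*(\eps_1,\eps_2,\eps_3)=\inf_{\text{designs}}\big\{\eps_1V_1+\eps_2(V_2-\Gamma_u)+\eps_3(V_3-\Gamma_v)\big\}.
\]
The constrained tracking limitation is
\[
V^*=\inf\{V_1:\text{the design satisfies (\ref{power})}\}.
\]

Next we introduce the all-pass factors. Let $B(s)=\prod_i(s-p_i)/(s+\bar p_i)$, where $p_i$ runs over the unstable poles of $P$. Let $L$ and $L_d$ be the corresponding products over the NMP zeros of $F_2PF_1$ and of $PF_1$. Poles and zeros are repeated according to multiplicity. Put
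\[
W_1=\sigma_1H_1/F_1,\qquad W_2=\sigma_2H_2/F_2,
\]
and define the affine set
\[
\cT=\{(Y,T):\ Y\in L_dH_\infty,\ \ T\in LH_\infty,\ \ 1-T\in BH_\infty\}.
\]
Throughout, $S=1-T$. Since $B$ and $L$ are coprime, $\cT$ contains a rational pair $(0,T^\circ)$.

\section{Tracking performance limitations}\label{se3}

The main result gives both limitations exactly.

\begin{theorem}\label{th1}
Let Assumptions \ref{as1} and \ref{as2} hold. For $\eps_1,\eps_2,\eps_3>0$ define
\begin{align*}
\cJ(Y,T)={}&\eps_1\|W(1-Y)\|_2^2+\eps_2\|W_1T\|_2^2+\eps_3\|W_2T\|_2^2
+2\sqrt{\eps_1\eps_2}\,\|WW_1YS\|_1\\
&+2\sqrt{\eps_1\eps_3}\,\|WW_2YT\|_1+2\sqrt{\eps_2\eps_3}\,\|W_1W_2ST\|_1 .
\end{align*}
Then $\cJ:\cT\to[0,\infty]$ is convex, and
\begin{equation}\label{main}
J^*(\eps_1,\eps_2,\eps_3)=\inf_{(Y,T)\in\cT}\cJ(Y,T)-\eps_2\Gamma_u-\eps_3\Gamma_v .
\end{equation}
If some design satisfies (\ref{power}), then
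\begin{equation}\label{hard}
V^*=\sup_{\eps_2,\eps_3>0}J^*(1,\eps_2,\eps_3).
\end{equation}
Both $J^*$ and $V^*$ are approached by designs in which $D$ and $G$ are units.
\end{theorem}

\begin{proof}
\emph{Step 1: closed-loop transfer functions.} For a design put
\[
S=(1-K_2F_2GPDF_1)^{-1},\qquad T=1-S,\qquad Y=SPDF_1K_1.
\]
Let $\cT_0$ consist of the rational pairs in $\cT$ for which $Y/(PF_1)$ and $T/(PF_1F_2)$ are proper and $\sigma_2H_2T/(PF_1F_2)$ is strictly proper. This set is affine. It contains every rational pair in $\cT$ of sufficiently high relative degree.

Every design gives a pair in $\cT_0$. To see this, write each block as a ratio of polynomials, using the least common denominator for $K_1$ and $K_2$. Then $S,T,Y$ have the Hurwitz characteristic polynomial of the loop as a common denominator. Their numerators contain, respectively, the denominator of $P$, the numerators of $P,F_1,F_2$, and the numerators of $P,F_1$. Hence $(Y,T)\in\cT$. The functions $Y/(PF_1)=SDK_1$ and $T/(PF_1F_2)=-SDGK_2$ are proper. Finally, $V_2<\infty$ forces $\sigma_2SK_2H_2$ to be strictly proper.

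Conversely, take $(Y,T)\in\cT_0$ and any units $D,G$, and set
\begin{equation}\label{ctrl}
[K_1~~K_2]=\Big(\frac SB\Big)^{-1}\Big[\frac{Y}{BPF_1D}\quad -\frac{T}{N}\Big],\qquad N=BPF_1F_2DG .
\end{equation}
The three fractions lie in $\RH$, and $S(\infty)=1$. The system seen by the controller is $N/B$, and $(S/B)B+(T/N)N=1$. By this Bezout identity the loop is internally stable \cite{Vidyasagar}, and substitution shows that it realizes $(Y,T)$. The conditions defining $\cT_0$ make all transfer functions from the noises to $e,u,v$ strictly proper. Thus (\ref{ctrl}) gives a design.

\emph{Step 2: rational approximation.} Suppose that the six norms in $\cJ(Y,T)$ are finite. We claim that, for every sufficiently large integer $\nu$, there are pairs in $\cT_0$ of relative degree at least $\nu$ whose six norms converge to those of $(Y,T)$.

Let $N_p$ be the degree of $B$, and put
\begin{equation}\label{phi}
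\varphi_n(s)=\Big(\frac n{s+n}\Big)^{\nu}+\frac{b_n(s)}{(s+1)^{\nu+N_p}}.
\end{equation}
Here $b_n$ is the real polynomial of degree less than $N_p$ for which $1-\varphi_n\in BH_\infty$. Its Hermite interpolation data are $O(1/n)$, and hence so are its coefficients. Thus $\varphi_n\to1$ pointwise and boundedly.

Since $1-\varphi_nT=S+(1-\varphi_n)T$, the pair $(\varphi_nY,\varphi_nT)$ lies in $\cT$, and $|1-\varphi_nT|\le|S|+\mathrm{const}\cdot|T|$. The products $|WY||W_1T|$ and $|W_1T||W_2T|$ are integrable by the Cauchy--Schwarz inequality. So the six norms converge as $n\to\infty$, by dominated convergence.

Now fix $n$, and write $Y=L_dQ_1$ and $T=T^\circ+BLQ_2$ with $Q_i\in H_\infty$. Replace $Q_1,Q_2$ by their Fej\'er means in the variable $(s-1)/(s+1)$. These means are rational and uniformly bounded, and they converge almost everywhere on the axis. The resulting pairs $(\varphi_nY,\varphi_nT)$ are rational, lie in $\cT$, and have relative degree at least $\nu$. For large $\nu$ the functions $|W|^2$, $|\varphi_nW_i|^2$, $|\varphi_nWW_i|$ and $|\varphi_nW_1W_2|$ are integrable. Dominated convergence proves the claim.

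\emph{Step 3: the spectra satisfy an LMI.} Define
\[
a=(WY,\ W_1S,\ W_2T)^T,\qquad c=\big(|W|^2(1-2\re Y),\ |W_1|^2(2\re T-1),\ 0\big)^T .
\]
Both vectors are affine in $(Y,T)$, and
\begin{equation}\label{diagterms}
c_1+|a_1|^2=|W(1-Y)|^2,\qquad c_2+|a_2|^2=|W_1T|^2,\qquad c_3+|a_3|^2=|W_2T|^2 .
\end{equation}
For a design, let $\Phi_1,\Phi_2,\Phi_3$ be the spectral densities of $e,u,v$ when $C=0$. Then $V_i\ge\frac1{2\pi}\int\Phi_i$. From (\ref{loop}),
\[
y=Yr+SPDH_1n_1-\frac{TH_2}{GF_2}n_2,\qquad
u=\frac{1}{PDF_1}\Big(Yr-\frac{TH_2}{GF_2}n_2\Big)-\frac{TH_1}{F_1}n_1 .
\]
Put $g_1=1$, $g_2=|PDF_1|^{-2}$ and $g_3=|G|^2$. The density of $y$ is $\sum_k|a_k|^2/g_k$, and (\ref{diagterms}) gives
\begin{equation}\label{spectra}
\Phi_i=c_i+g_i\sum_{k=1}^3\frac{|a_k|^2}{g_k},\qquad i=1,2,3.
\end{equation}
For $\xi\in\mathbb{C}^3$ we have $|\xi^Ha|^2\le(\sum_i g_i|\xi_i|^2)(\sum_k|a_k|^2/g_k)$. Therefore
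\begin{equation}\label{lmi}
\diag(\Phi_1-c_1,\ \Phi_2-c_2,\ \Phi_3-c_3)\succeq aa^H\quad\text{for almost every }\omega .
\end{equation}
By a Schur complement, (\ref{lmi}) is an LMI in $(Y,T,\Phi)$. It no longer contains $D$ or $G$.

\emph{Step 4: the LMI is sufficient.} Let $(Y,T)\in\cT_0$, and let $\Phi_1,\Phi_2,\Phi_3$ be any even integrable functions satisfying (\ref{lmi}). We claim that for each $\delta>0$ there is a design, with units $D$ and $G$, such that
\begin{equation}\label{achieve}
V_i\le\frac1{2\pi}\int\Phi_i+\delta,\qquad i=1,2,3.
\end{equation}

Suppose first that $C=0$. After adding a small multiple of $1/(1+\omega^2)$ to each $\Phi_i$, we may assume that $\Psi_i:=\Phi_i-c_i>0$. Then (\ref{lmi}) says that $\sum_k|a_k|^2/\Psi_k\le1$. With $g_i=\Psi_i/\Psi_1$, the right side of (\ref{spectra}) is therefore at most $\Phi_i$. This choice prescribes even positive target values for $|D|^2$ and $|G|^2$.

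Let $\Phi_i^0$ be the right side of (\ref{spectra}) for $D=G=1$. It is integrable by Step 1. On the set where either target lies outside $[1/M,M]$, replace both targets by $1$. This raises the $i$th integral by at most the integral of $\Phi_i^0$ over that set, which tends to zero as $M\to\infty$. Fix a large $M$.

Transfer the modified targets to the unit circle by $(s-1)/(s+1)$ and take their Fej\'er means. These are even trigonometric polynomials with values in $[1/M,M]$, and they converge almost everywhere. By the Fej\'er--Riesz theorem they equal $|D|^2$ and $|G|^2$ for some units $D,G$. The corresponding densities (\ref{spectra}) are bounded by $M^2\Phi_i^0$. Dominated convergence and (\ref{ctrl}) now give (\ref{achieve}).

To include $C$, keep $T$ and replace the $Y,D,G$ just obtained by
\[
Y+(1-Y(0))\frac{L_d(s)}{L_d(0)}\Big(\frac{\eta}{s+\eta}\Big)^{\nu},\qquad
D\,\frac{s+\Lambda\eta}{s+\eta},\qquad G\,\frac{s+\eta}{s+\Lambda\eta},
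\]
where $0<\eta<1<\Lambda$ and $\nu$ is large. The new pair is in $\cT_0$, and the new $Y$ equals $1$ at $s=0$. Hence $C$ contributes
\[
0,\qquad \sigma_r^2\Lambda^{-2}|(PDF_1)(0)|^{-2},\qquad \sigma_r^2\Lambda^{-2}|G(0)|^2
\]
to $V_1,V_2,V_3$. Fix $\Lambda$ so that these numbers are small, and let $\eta\to0$. The new functions converge to the old ones for $\omega\ne0$. The two multipliers have modulus in $[1/\Lambda,\Lambda]$, and the term added to $Y$ is bounded by a constant times $|1+j\omega|^{-\nu}$. So the integrals of the densities converge, and (\ref{achieve}) follows.

\emph{Step 5: the weighted problem.} Put $X=\sum_k\sqrt{\eps_k}\,|a_k|$. By (\ref{diagterms}),
\begin{equation}\label{square}
\cJ(Y,T)=\frac1{2\pi}\int\big(X^2+\eps_1c_1+\eps_2c_2\big).
\end{equation}
Since $X$ is nonnegative and convex in $(Y,T)$, and $c$ is affine, $\cJ$ is convex.

Test (\ref{lmi}) on a vector whose $i$th entry has modulus $\sqrt{\eps_i}$ and the phase of $a_i$. This gives $\sum_i\eps_i(\Phi_i-c_i)\ge X^2$. Hence every design has $\sum_i\eps_iV_i\ge\cJ(Y,T)$.

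Conversely, take $(Y,T)\in\cT_0$ with $\cJ(Y,T)<\infty$, and put $\Phi_i=c_i+|a_i|X/\sqrt{\eps_i}$. These functions are even and nonnegative. They satisfy (\ref{lmi}) by the Cauchy--Schwarz inequality, and $\frac1{2\pi}\int\sum_i\eps_i\Phi_i=\cJ(Y,T)$. Steps 4 and 2 complete the proof of (\ref{main}).

\emph{Step 6: the constrained problem.} Let $\mathcal{C}$ be the set of $x\in\mathbb{R}^3$ for which some design has $V_i<x_i$ for all $i$. It is open. It is also convex, because a convex combination of the data $(Y,T,\Phi)$ of two designs satisfies (\ref{lmi}), so that Step 4 applies. Step 4 further shows that $\mathcal{C}$ is unchanged if $D$ and $G$ are required to be units. This proves the last assertion of the theorem.

The point $x^*=(V^*,\Gamma_u,\Gamma_v)$ is not in $\mathcal{C}$. Hence there is $\lambda\in\mathbb{R}^3$ with $\lambda^Tx>\lambda^Tx^*$ for all $x\in\mathcal{C}$. Increasing a coordinate preserves membership in $\mathcal{C}$, so $\lambda\ge0$. By feasibility, $\mathcal{C}$ contains a point $(x_1,\Gamma_u,\Gamma_v)$, so $\lambda_1>0$. Normalize $\lambda_1=1$. Every design then satisfies
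\[
V_1+\lambda_2(V_2-\Gamma_u)+\lambda_3(V_3-\Gamma_v)\ge V^* .
\]
Consequently $J^*(1,\lambda_2+\delta,\lambda_3+\delta)\ge V^*-\delta(\Gamma_u+\Gamma_v)$ for all $\delta>0$. The inequality $J^*(1,\eps_2,\eps_3)\le V^*$ is immediate from (\ref{power}). This proves (\ref{hard}).
\end{proof}

\begin{remark}
The plant appears in (\ref{main}) only through $B$, $L$ and $L_d$. The dependence on the plant gain at all frequencies, reported in \cite{Chen}, is thus a consequence of fixing $D=G=1$. Since that choice is admissible here, $J^*$ never exceeds the optimum for the architecture of \cite{Chen}. Example 1 shows that the difference can be arbitrarily large.
\end{remark}

\begin{remark}\label{rezero}
If $W=0$, then $V^*=0$ whenever (\ref{power}) is feasible. Indeed $a_1=c_1=0$, so $\Phi_1$ may be replaced by $0$ in (\ref{lmi}). If $P$ is stable and $\eps_3|W_2|^2\ge\eps_2|W_1|^2$ at all frequencies, then $|S|+|T|\ge1$ gives $\cJ(Y,T)\ge\cJ(Y,0)$. In that case feedback cannot improve the index.
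\end{remark}

\begin{remark}
The proof gives a design method. Fix $n$ and the degrees of $Q_1,Q_2$ in Step 2, and minimize $\cJ$ over their coefficients. These are finite-dimensional convex programs, and the infimum of their values is $\inf_{\cT}\cJ$. Steps 4 and 5 then give $D$ and $G$, and (\ref{ctrl}) gives the controller.
\end{remark}

Formula (\ref{hard}) requires the power constraints to be feasible. The next theorem decides when they are. We call the channels \emph{white} if $\sigma_i>0$ and $|H_i|=|F_i|$ on the imaginary axis for $i=1,2$.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1} and \ref{as2} hold.

(i) A design satisfying (\ref{power}) exists if and only if some $(0,T)\in\cT$ satisfies $\|W_1T\|_2^2<\Gamma_u$, $\|W_2T\|_2^2<\Gamma_v$ and
\begin{equation}\label{region}
\big(\Gamma_u-\|W_1T\|_2^2\big)\big(\Gamma_v-\|W_2T\|_2^2\big)>\|W_1W_2ST\|_1^2 .
\end{equation}

(ii) Let the channels be white. Let $T_0$ minimize $\|T\|_2$ over $(0,T)\in\cT$, and put $\gamma_0=\|T_0\|_2^2$ and $\ell=\lim_{s\to\infty}sT_0(s)$. As $\gamma=\Gamma_v/\sigma_2^2\to\infty$, the infimum of the feasible values of $\Gamma_u/\sigma_1^2$ is
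\begin{equation}\label{asym}
\gamma_0+\Big(\frac{\ell^2}{\pi^2}+o(1)\Big)\frac{\log^2\gamma}{\gamma}.
\end{equation}
If $F_2PF_1$ has no NMP zero, then $\gamma_0=\ell=2\sum_i\re p_i$.
\end{theorem}

\begin{proof}
(i) By (\ref{lmi}) and (\ref{diagterms}), the functions $\Phi_2-|W_1T|^2$ and $\Phi_3-|W_2T|^2$ of any design are nonnegative, and their product is at least $|a_2a_3|^2$. Necessity follows from the Cauchy--Schwarz inequality.

For sufficiency, Step 2 allows us to assume that $(0,T)\in\cT_0$. By (\ref{region}) there is $\lambda>0$ such that
\[
\Phi_2=|W_1T|^2+\lambda|a_2a_3|,\qquad \Phi_3=|W_2T|^2+\lambda^{-1}|a_2a_3|
\]
satisfy $\frac1{2\pi}\int\Phi_2<\Gamma_u$ and $\frac1{2\pi}\int\Phi_3<\Gamma_v$. With $Y=0$ and $\Phi_1=|W|^2$, inequality (\ref{lmi}) holds, and Step 4 supplies the design.

(ii) The constraints on $T$ are finitely many interpolation conditions. The least-norm $H_2$ interpolant $T_0$ is a combination of reproducing kernels and their derivatives, so it is rational, stable and strictly proper. Any other interpolant satisfies $\|T\|_2^2=\gamma_0+d$, where $d=\|T-T_0\|_2^2$. By (i), the required infimum is that of
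\begin{equation}\label{asym2}
\gamma_0+d+\frac{\|ST\|_1^2}{\gamma-\gamma_0-d}
\end{equation}
over interpolants with $\gamma_0+d<\gamma$. We use the facts that $\big||ST|-|T|\big|\le|T|^2$ and
\[
\frac1{2\pi}\int_{-\Omega}^{\Omega}|T_0|\,d\omega=\frac{|\ell|}{\pi}\log\Omega+O(1)\qquad(\Omega\to\infty).
\]

For the upper bound take $T=\varphi_nT_0$ with $n=\lceil\gamma\rceil$. By (\ref{phi}), $|1-\varphi_n|=O((1+|\omega|)/n)$ for $|\omega|\le n$, and $|\varphi_n|=O(n/|\omega|)$ for $|\omega|>n$. Hence $d=O(1/\gamma)$ and $\|ST\|_1=(|\ell|/\pi)\log\gamma+O(1)$, which gives (\ref{asym}).

For the lower bound put $\Omega=\gamma/\log^3\gamma$. If $d\ge1/\Omega$, then (\ref{asym2}) exceeds (\ref{asym}) for large $\gamma$. If $d<1/\Omega$, then
\[
\|ST\|_1\ge\frac1{2\pi}\int_{-\Omega}^{\Omega}|T_0|\,d\omega-\sqrt{\Omega d/\pi}-\gamma_0-d
\ge\frac{|\ell|}\pi\log\Omega-O(1),
\]
uniformly in $T$. Since $\log\Omega/\log\gamma\to1$, this proves (\ref{asym}).

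If $L=1$, then $1-B$ is an interpolant orthogonal to $BH_2$. So $T_0=1-B$, and $\gamma_0=\ell=2\sum_i\re p_i$.
\end{proof}

The number $\gamma_0$ is the one-channel threshold of \cite{BMF}, and (\ref{asym}) measures the cost of the second channel.

We now solve the convex problem in a basic case. For $0<p<z\le\infty$ put
\[
\rho(\omega)=\frac1{\sqrt{(p^2+\omega^2)(1+\omega^2/z^2)}},\qquad
\cK=\int_0^p\frac{dx}{\sqrt{(p^2-x^2)(1-x^2/z^2)}} .
\]
Thus $\cK$ is the complete elliptic integral of the first kind with modulus $p/z$. For $\alpha>0$, $\kappa\ge0$ and $\mu>0$, define the following functions of $\omega$:
\[
A=\frac{\kappa}{\alpha^2+\omega^2},\quad \Delta=\sqrt{1+4A+4\mu^2\rho^2},\quad
R=\sqrt{A+\frac{1+\Delta}2},\quad U=\arcsinh\frac{\mu\rho}{R}.
\]

\begin{theorem}\label{th3}
Let Assumptions \ref{as1} and \ref{as2} hold, let the channels be white, and let $\eps_2\sigma_1^2=\eps_3\sigma_2^2=\beta^2$ with $\beta>0$. Let $W=\sigma_0/(s+\alpha)$ with $\sigma_0\ge0$. Suppose that, counting multiplicity, $P$ has exactly one unstable pole $p$, and $F_2PF_1$ has either exactly one NMP zero $z>p$ or none, in which case $z=\infty$. Then there exist $\kappa\ge0$ and $\mu>0$ such that
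\begin{equation}\label{params}
\int U\rho=2\pi\cK,\qquad
\exp\int\cP_\alpha\log R\ \ge\ \frac{\sqrt{\eps_1}\,\sigma_0|L_d(\alpha)|}{2\alpha\beta},
\end{equation}
with equality in the second relation if $\kappa>0$. For any such pair,
\begin{equation}\label{closed}
J^*=\frac{\eps_1\sigma_0^2-\beta^2\kappa}{2\alpha}+\frac{\beta^2}{4\pi}\int(\Delta-1)-\eps_2\Gamma_u-\eps_3\Gamma_v .
\end{equation}
Moreover, if $\Gamma_u/\sigma_1^2=\Gamma_v/\sigma_2^2=\gamma$, then (\ref{power}) is feasible if and only if
\begin{equation}\label{gstar}
\gamma>\gamma^*=\frac1{8\pi}\int\Big(\sqrt{1+4\mu_0^2\rho^2}-1\Big),
\qquad\text{where}\quad \int\rho\arcsinh(2\mu_0\rho)=4\pi\cK .
\end{equation}
\end{theorem}

\begin{proof}
\emph{(a) The parameters exist.} For fixed $\kappa$, the ratio $\mu/R$ increases strictly from $0$ to $\infty$ with $\mu$, and $U\le\mu\rho$. So the first equation in (\ref{params}) has a unique solution $\mu(\kappa)$, which is continuous in $\kappa$. Along this solution the left side of the second relation is continuous. It tends to infinity with $\kappa$, because $R^2\ge A$. Hence either $\kappa=0$ is admissible or equality holds at some $\kappa>0$.

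The function $w=(1+\Delta)/2$ satisfies $w^2=w+A+\mu^2\rho^2=R^2+\mu^2\rho^2$. Thus $\cosh U=w/R$, and
\begin{equation}\label{kkt}
R=A/R+\cosh U,\qquad R\sinh U=\mu\rho .
\end{equation}

\emph{(b) A Bode-type inequality.} Let $T$ be rational and strictly proper with $(0,T)\in\cT$, and put $U_T=\arccosh(|S|+|T|)$. We show that
\begin{equation}\label{bode}
\int U_T\,\rho\ \ge\ 2\pi\cK .
\end{equation}
Let $q(s)=\sqrt{(p^2-s^2)(1-s^2/z^2)}$, with $q(0)=p$ and cuts on the real set $p\le|x|\le z$. This function is even, and $q(j\omega)=1/\rho(\omega)$. Its boundary values are imaginary on the cuts and real on the rest of the real axis. The substitution $x^2\mapsto x$ gives the elementary formula
\[
\frac1{q(s)}=\frac2\pi\int_p^z\frac{x}{x^2-s^2}\,\frac{dx}{|q(x)|}.
\]
First put $s=j\omega$ in it. Next integrate it from $0$ to $t\in(p,z)$ through the upper half-plane and take real parts. The two results are
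\begin{equation}\label{potential}
\rho(\omega)=2\int_p^z\cP_x(\omega)\frac{dx}{|q(x)|},\qquad
\int_p^z\log\Big|\frac{x+t}{x-t}\Big|\frac{dx}{|q(x)|}=\pi\cK .
\end{equation}

The function $T$ is real on $[p,z]$, with $T(p)=1$ and $T(z)=0$. For $0<\theta<1$ let $t_\theta$ be the smallest point of $(p,z)$ at which $T=\theta$. The Poisson--Jensen inequality gives
\[
\int\cP_x\log|T-\theta|\ \ge\ \log|T(x)-\theta|+\log\Big|\frac{x+t_\theta}{x-t_\theta}\Big| .
\]
Average this with respect to the probability measure $dm=d\theta/(\pi\sqrt{\theta(1-\theta)})$, and use the classical formula \cite{Ransford}
\[
\arccosh(|\zeta|+|1-\zeta|)=\log4+\int_0^1\log|\zeta-\theta|\,dm(\theta),\qquad \zeta\in\mathbb{C}.
\]
Its left side is nonnegative at $\zeta=T(x)$. Hence
\[
\int\cP_xU_T\ \ge\ \int_0^1\log\Big|\frac{x+t_\theta}{x-t_\theta}\Big|\,dm(\theta).
\]
Integrating against $2\,dx/|q(x)|$ over $(p,z)$ and using (\ref{potential}) proves (\ref{bode}).

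\emph{(c) The function $U$ is attained.} We construct $T$ with $(0,T)\in\cT$, $T=O(|s|^{-2})$ and $|S|+|T|=\cosh U$ on the axis. Put
\[
h(s)=\frac1\pi\int\frac{U\rho}{s-j\omega}\,d\omega,\quad
I_1(s)=\int_{-p}^{p}\frac{dx}{(x-s)q(x)},\quad
I_2(s)=\int_{|x|>z}\frac{dx}{(x-s)q(x)},
\]
with $I_2=0$ if $z=\infty$. The function $1/q$ belongs to the Hardy space $H_{3/2}$ of the upper half-plane. Recovering it from its real part by the Schwarz formula, and then using conjugate symmetry, gives $I_1+I_2=\pm j\pi/q$ for $\pm\im s>0$. Therefore
\[
f_1=q\,(h+I_1),\qquad f_2=q\,(h-I_2)
\]
differ by $\pm j\pi$ off the real axis. Now $f_1^2$ is holomorphic in $\mathbb{C}_+\setminus(0,p]$, and $f_2^2$ is holomorphic in $\mathbb{C}_+\setminus[z,\infty)$. Since $\cosh$ is even and $p<z$, the formula
\[
T=\tfrac12(1-\cosh f_1)=\tfrac12(1+\cosh f_2)
\]
defines a holomorphic function on all of $\mathbb{C}_+$. It is real on the real axis, $T(p)=1$, and $T(z)=0$ if $z$ is finite.

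The ratio $U/\rho$ is an analytic function of $A$ and $\rho^2$. So $U\rho$ is real analytic on $\mathbb{R}\cup\{\infty\}$ and is $O(\rho^2)$. As $\re h=U\rho$ on the imaginary axis, the reflection principle continues $h$ across the whole axis, including $\infty$. Near $\infty$, the even part of $h$ is the continuation of $U\rho$, so it is $O(|q|^{-2})$. The odd part is $2\cK/s+O(|s|^{-3})$, by (\ref{params}). Also $I_1=-2\cK/s+O(|s|^{-3})$. Since $|q|$ grows like $|s|$ or $|s|^2$, we get $f_1=O(1/|s|)$, and hence $T=O(|s|^{-2})$.

The expression in $f_2$ shows that $T$ is continuous up to the axis, so $T\in H_\infty$. On the axis $I_2$ is imaginary, and thus $\re f_2=U$. Therefore
\[
|S|+|T|=|\sinh(f_2/2)|^2+|\cosh(f_2/2)|^2=\cosh U .
\]

\emph{(d) Optimality.} Put $\sigma=\sqrt{\eps_1}\sigma_0/\beta$ and $Z=\sigma Y/(s+\alpha)$. If $T=O(|s|^{-2})$, then $\int T=0$. In that case (\ref{square}) and the Cauchy formula give
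\begin{equation}\label{reduced}
\frac{\cJ(Y,T)}{\beta^2}=\frac{\sigma^2}{2\alpha}-2\sigma Z(\alpha)+\frac1{2\pi}\int\Big[(|Z|+\cosh U_T)^2-1\Big].
\end{equation}
By Step 2, a lower bound need only be proved for rational pairs of high relative degree. By (\ref{kkt}), the tangent plane of the convex function $(x,t)\mapsto(x+\cosh t)^2$, $x\ge0$, at $(A/R,U)$ yields
\begin{equation}\label{tangent}
(|Z|+\cosh U_T)^2\ \ge\ R^2+2(R|Z|-A)+2\mu\rho\,(U_T-U).
\end{equation}
The last term has a nonnegative integral, by (\ref{bode}) and (\ref{params}). Next, $\int\cP_\alpha\log(\alpha^2+\omega^2)=\log(4\alpha^2)$. Jensen's inequality, (\ref{params}) and $Z\in L_dH_\infty$ then give
\begin{align}
\frac1\pi\int R|Z|&=\frac1\alpha\int\cP_\alpha\,R|Z|(\alpha^2+\omega^2)
\ \ge\ 4\alpha\exp\int\cP_\alpha\log(R|Z|)\nonumber\\
&\ge\ 2\sigma|L_d(\alpha)|\exp\int\cP_\alpha\log|Z|\ \ge\ 2\sigma Z(\alpha).\label{jensen}
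\end{align}
Since $\int A=\pi\kappa/\alpha$ and $R^2-1-2A=(\Delta-1)/2-A$, we conclude that
\begin{equation}\label{lower}
\frac{\cJ(Y,T)}{\beta^2}\ \ge\ \frac{\sigma^2-\kappa}{2\alpha}+\frac1{4\pi}\int(\Delta-1).
\end{equation}

To attain this bound, take $T$ from (c). If $\kappa=0$, take $Y=0$. If $\kappa>0$, then $\sigma>0$, and we take $Z=\pm L_dZ_o$, where $Z_o$ is the real outer function of modulus $A/R$ and the sign makes $Z(\alpha)$ positive. Since $A/R=O(\omega^{-2})$, we have $Y=(s+\alpha)Z/\sigma\in L_dH_\infty$. In both cases $R|Z|(\alpha^2+\omega^2)=\kappa$, and (\ref{tangent}) and (\ref{jensen}) are equalities. So (\ref{lower}) is an equality, and Theorem \ref{th1} gives (\ref{closed}).

Finally take $\sigma_0=0$. Then $\kappa=0$, and (\ref{kkt}) gives $\sinh2U=2\mu\rho$, so $\mu=\mu_0$. The result just proved reads $\inf(\|T\|_2^2+\|ST\|_1)=\gamma^*$. For equal SNRs, the condition of Theorem \ref{th2}(i), which does not involve $W$, is $\gamma>\|T\|_2^2+\|ST\|_1$. This proves (\ref{gstar}).
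\end{proof}

\begin{remark}
The classical Poisson integral constraints \cite{FL} restrict $|S|$ and $|T|$ separately. Inequality (\ref{bode}) restricts their sum, which is what two equally weighted channels penalize. Averaging Jensen's formula over target values, as in its proof, is a standard device of value distribution theory due to Cartan and Frostman.
\end{remark}

\section{Numerical Studies}\label{se4}

In both examples $F_i=H_i=1$, $\sigma_i=1$ and $\Gamma_u=\Gamma_v=\gamma$. The decimal values of $\mu_0$ and $\gamma^*$ are numerical evaluations of (\ref{gstar}).

\textbf{Example 1:} Let $P(s)=k/(s-1)$ with $k\ne0$, and let the reference be constant. Here $p=1$, $z=\infty$ and $\cK=\pi/2$, which give
\[
\mu_0\approx9.68,\qquad\gamma^*\approx5.16 .
\]
The one-channel threshold is $2$. By Remark \ref{rezero}, for every $k$ and every $\gamma>\gamma^*$ the tracking error can be made arbitrarily small.

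Now impose $D=G=1$, as in \cite{Chen}. The noise-driven part of the loop is a scalar LQG problem. Put $\Sigma=1+\sqrt{1+k^2}$. The filtering Riccati equation has the solution $\Sigma$, and the control Riccati equation for the cost $y^2+u^2$ has the solution $\Sigma/k^2$. Since $k^2=\Sigma(\Sigma-2)$, every stabilizing controller has
\[
V_1\ge\Sigma>2,\qquad
V_2+V_3\ \ge\ \Sigma+\frac{\Sigma^3}{k^2}=6+2(\Sigma-2)+\frac4{\Sigma-2}.
\]
The last bound tends to infinity as $k\to0$ or $|k|\to\infty$. With the encoder and decoder, the infimum of $V_1+V_2+V_3$ is $2\gamma^*\approx10.32$ for all $k$. The ratio of the two optimal costs is therefore unbounded. Constant gains $D,G$ only rescale $k$ in the power bound, and so require $\gamma>3+2\sqrt2\approx5.83$. Dynamic filters are needed to approach $\gamma^*$.

\textbf{Example 2:} Let $P(s)=(s-3)/((s+1)(s-2))$, a plant used in \cite{Chen}. Now $p=2$, $z=3$ and $\cK\approx1.810$, which give $\mu_0\approx765$ and $\gamma^*\approx223$. The one-channel threshold is $2p\big((z+p)/(z-p)\big)^2=100$. Thus two links that each have twice the SNR needed for a single link still admit no LTI design.

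\section{Conclusions}\label{se5}

For a single-input single-output loop with two ACGN channels, under Assumptions \ref{as1} and \ref{as2}, the joint design of an LTI encoder, controller and decoder reduces exactly to a convex problem. This gives the optimal weighted performance, the least tracking error under two power constraints, and the set of feasible powers. The plant affects these quantities only through its unstable poles and NMP zeros. In the white, equally weighted case of Theorem \ref{th3}, the limitation is given by one-dimensional integrals.

Multivariable plants, additional plant disturbances, and nonlinear or time-varying coding are not covered, and they remain to be studied.

\end{document}
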